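# A short proof of stability for the analysis formulation of $\ell^p$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. Ma stated a stability theorem for $\ell^p$-analysis minimization, $0<p\le1$, for frames that have an identifiable dual. We give a one-page proof of the error bound. It uses one orthogonal projection and one sparse test vector, and it needs neither a decomposition into blocks nor a convex decomposition into sparse vectors. The order of the restricted isometry constant in Ma's statement has to be corrected, since we show that the statement is false as printed. Our order is optimal for $p=1$ and for tight frames, and it is optimal up to a factor of three in general. For Parseval frames we obtain the printed statement itself. The assumptions on the controllability of the frame bounds and on the range of the sparsity are not needed.

## 1 Introduction

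Consider a signal $x\in\mathbb C^n$ that is known only through data $y\in\mathbb C^m$ with
$$\|y-Ax\|_2\le\varepsilon, \tag{1.1}$$
where $A\in\mathbb C^{m\times n}$. If $m<n$, the data do not determine $x$. Many signals, however, have only a few large coefficients with respect to a suitable frame $\Psi$. The *analysis formulation* of $\ell^p$-minimization exploits this by solving
$$\min_f\|\Psi f\|_p^p\quad\text{subject to}\quad\|y-Af\|_2\le\varepsilon, \tag{P}$$
where $0<p\le1$. One would like every solution $x^*$ to satisfy
$$\|x-x^*\|_2^p\le C_1(p)\,\varepsilon^p+C_2(p)\,\frac{\|\Psi x-(\Psi x)_s\|_p^p}{s^{1-p/2}}, \tag{1.2}$$
where $(\Psi x)_s$ retains the $s$ largest entries of $\Psi x$. The usual hypothesis is a bound on a constant $\delta_k$ of the restricted isometry property adapted to $\Psi$ (the $\Psi$-RIP), see Section 2.2.

### 1.1 Overview of related work

The proofs of such estimates that we know of treat the small coefficients of the error in one of two ways.

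#### Decomposition into blocks

Candès, Romberg and Tao [5] sort these coefficients, cut them into blocks and apply the RIP to each block. Saab, Chartrand and Yilmaz [13] adapted the method to $p<1$. Candès, Eldar, Needell and Randall [4] adapted it to Parseval frames, obtaining (1.2) for $p=1$ and $\delta_{7s}\le0.6$. Li and Lin [9] treat Parseval frames with $p<1$.

For general frames and $p=1$, Liu, Mi and Li [11] minimize over dual coefficients. The product $\kappa^2$ of the upper frame bounds of the two frames, which also governs our results, appears in their work. Their Theorem 1 requires an order larger than $4\kappa^2s$.

#### Convex decomposition

For orthonormal bases and $p=1$, Cai and Zhang [2] proved that $\delta_{ts}<\sqrt{(t-1)/t}$ suffices, and that this is sharp for $t\ge4/3$. They show by induction that the vector of small coefficients is a convex combination of sparse vectors, see also Xu and Xu [14]. This combination is then inserted into a quadratic identity with two tuned parameters.

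Versions for tight frames are given in [1, 6, 15], and a version for orthonormal bases with $p<1$ in [16]. The same decomposition is used in the recent work [17].

#### Frames with identifiable duals

Ma [12] considers non-tight frames, with the same frame in (P) and in the RIP. The main result, [12, Theorem 2.8], concerns a frame of $N$ vectors with bounds $c_1,c_2$ that has an identifiable dual with upper constant $d_2$. It asserts (1.2) under the condition
$$\delta_\nu<\tfrac12,\qquad \nu=2s\,(1+2^{-p})^{1/(p-2)}\Big(\frac{c_2d_2}{c_1}\Big)^{p/(p-2)}, \tag{1.3}$$
provided that some $q\in\{1,\dots,N\}$ satisfies
$$\Big(\frac{c_1}{c_2}\Big)^{p/(2-p)}\ge\frac qN,\qquad s<\frac{q}{2d_2^2(1+2^{-p})^{1/(p-2)}}. \tag{1.4}$$
The argument uses blocks, five lemmas and two auxiliary parameters. For an orthonormal basis and $p=1$, condition (1.3) reads $\delta_{4s/3}<1/2$. A proof therefore has to reach the sharp threshold of [2].

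### 1.2 Contribution

We give a self-contained proof of (1.2) for all frames with an identifiable dual and all $0<p\le1$. It rests on two observations.

- If the error is projected orthogonally onto the span of the frame vectors that carry its large coefficients, then the two resulting parts are orthogonal, however redundant the frame is.
- The second part has to be controlled against only one linear functional. It can therefore be replaced by a single sparse vector, chosen for that functional.

The statement (1.3)–(1.4) cannot be proved verbatim, because it is false for every $p$ (Example 2.6). We replace $\nu$ by an order $\nu_*$, drop (1.4), and leave the class of frames, the threshold $1/2$ and the conclusion unchanged. Section 2.4 shows that $\nu_*$ is essentially the smallest possible order and compares it with $\nu$.

Several ingredients come from earlier work.

- The cone constraint is standard [4, 5, 13], and the threshold in Step 1 is that of [2], adapted to $p\le1$.
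- Pairing the measurements of the error with those of its leading part goes back at least to Candès [3].
- Projections onto spans of frame vectors are familiar from greedy algorithms [8].
- Inequality (3.3) is a discrete form of the bathtub principle [10]. It is the dual counterpart of the convex decomposition in [2, 14], and it has a one-line proof.

Our contribution is to combine these so that the decompositions and the tuned identities are no longer needed.

### 1.3 Outline

Section 2 contains the definitions and results, and Section 3 contains the proofs. The main theorem is proved in Section 3.1. We close with a discussion in Section 4.

#### Notation

Let $\Psi=(\psi_\lambda)_{\lambda\le N}$ be a frame for $\mathbb C^n$ with bounds $c_1,c_2>0$. Writing $\Psi f=(\langle f,\psi_\lambda\rangle)_\lambda$, this means $c_1\|f\|_2^2\le\|\Psi f\|_2^2\le c_2\|f\|_2^2$. A frame $\widetilde\Psi$ is *dual* to $\Psi$ if
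$$f=\sum_\lambda\langle f,\psi_\lambda\rangle\widetilde\psi_\lambda=\sum_\lambda\langle f,\widetilde\psi_\lambda\rangle\psi_\lambda\qquad\text{for all }f.$$
We let $\widetilde c_2$ be an upper frame bound of $\widetilde\Psi$, so that $\|\sum_\lambda a_\lambda\widetilde\psi_\lambda\|_2^2\le\widetilde c_2\|a\|_2^2$, and we put
$$\kappa=\sqrt{c_2\widetilde c_2}\ge1.$$
For the canonical dual one can take $\kappa^2=c_2/c_1$, which equals $1$ for tight frames.

For an index set $T$, we write $h_T$ for the restriction of $h$ to $T$, and $V_T=\operatorname{span}\{\psi_\lambda:\lambda\in T\}$. "Largest" always refers to the modulus. Throughout, $1\le s\le N$ is an integer and $x$ satisfies (1.1). All results and proofs also hold over $\mathbb R$.

## 2 $\ell^p$-minimization: the analysis formulation

### 2.1 Identifiable duals

**Definition 2.1** ([12]). A dual $\widetilde\Psi$ of $\Psi$ is *identifiable* if there are $d_1,d_2>0$ with
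$$d_1|\langle f,\psi_\lambda\rangle|\le|\langle f,\widetilde\psi_\lambda\rangle|\le d_2|\langle f,\psi_\lambda\rangle|\qquad\text{for all }f\text{ and }\lambda.$$

By the upper inequality, every vector orthogonal to $\psi_\lambda$ is orthogonal to $\widetilde\psi_\lambda$. Hence
$$\widetilde\psi_\lambda\ \text{ is a scalar multiple of }\ \psi_\lambda. \tag{2.1}$$
The same inequality shows that one can always take $\widetilde c_2=d_2^2c_2$, that is, $\kappa=c_2d_2$.

### 2.2 Restricted isometry property

**Definition 2.2** ([4]). The *$\Psi$-RIP constant* $\delta_k$ of $A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|f\|_2^2\le\|Af\|_2^2\le(1+\delta)\|f\|_2^2\qquad\text{whenever }f\in V_T,\ |T|\le k.$$
For non-integer $k$ we put $\delta_k=\delta_{\lceil k\rceil}$, as in [2].

Thus the compression of the Hermitian matrix $A^*A-I$ to $V_T$ has norm at most $\delta_k$, that is,
$$|\langle Af,Ag\rangle-\langle f,g\rangle|\le\delta_k\|f\|_2\|g\|_2\qquad\text{for }f,g\in V_T,\ |T|\le k. \tag{2.2}$$

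### 2.3 Stability for the analysis formulation

For an integer $M\ge1$ and $0\le\delta<1$ put
$$\theta=\frac{\kappa}{\sqrt{1-\delta^2}}\ \min_{r\in\{p,1\}}\Big(\frac sM\Big)^{1/r-1/2},\qquad\beta=\frac{2\sqrt{1+\delta}}{1-\delta}. \tag{2.3}$$

**Theorem 2.3.** *Let $\Psi$ be a frame with an identifiable dual, and let $0<p\le1$. If $\delta_{s+M}\le\delta$ and $\delta\theta<1$, then every solution $x^*$ of* (P) *satisfies* (1.2) *with*
$$C_1(p)=(1+K)\beta^p,\qquad C_2(p)=2Kc_2^{-p/2},\qquad K=\frac{\theta^p}{1-(\delta\theta)^p}.$$
*In particular,* (1.2) *holds if*
$$\delta_{\nu_*}<\tfrac12,\qquad\nu_*=s\Big(1+\min\Big\{\frac{\kappa^2}3,\Big(\frac{\kappa^2}3\Big)^{p/(2-p)}\Big\}\Big). \tag{2.4}$$

With $\kappa=c_2d_2$, the constants depend only on quantities allowed in [12, Theorem 2.8], and the dual need not be known explicitly. For Parseval frames we obtain that theorem as printed, together with [12, Corollary 2.10] with improved constants.

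**Corollary 2.4.** *Let $\Psi$ be a Parseval frame, taken as its own dual, so that $c_1=c_2=d_2=\kappa=1$.*

1. *Condition* (1.3) *implies* (1.2).
2. *If $\delta_{7s}\le0.6$, then* (1.2) *holds with constants that decrease as $p$ decreases and satisfy $C_1(1)<11$ and $C_2(1)<1.5$.*

For comparison, [4] gives the constants $62$ and $30$ for $p=1$ under the stronger assumption $\delta_{7s}\le1/2$.

### 2.4 The order of the restricted isometry constant

The next result shows how large the order has to be.

**Proposition 2.5.** *Let $L\ge s$, $0\le M\le L$ and $n\ge s+L$ be integers, and let $\kappa\ge(L/s)^{1/p-1/2}$. Let $\Psi$ be the standard basis of $\mathbb C^n$ with its first $s$ vectors multiplied by $\kappa$. Its dual is identifiable, with $c_1=\widetilde c_2=d_2=1$ and $c_2=\kappa^2$. There are a matrix $A$ with*
$$\delta_{s+M}\le\frac{L+M}{3L-M}$$
*and a signal $x$ with $\Psi x=(\Psi x)_s$ such that* (P), *with $y=Ax$ and $\varepsilon=0$, has a solution other than $x$. If the inequality for $\kappa$ is strict, then $x$ is not a solution at all.*

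In this situation the right-hand side of (1.2) is zero, so (1.2) fails for any choice of constants.

**Example 2.6.** Take $L=7s$, $M=2s$ and $\kappa>7^{1/p-1/2}$. Then $\delta_{3s}\le9/19<1/2$. Since $c_2d_2/c_1\ge1$, we have $\nu\le2s$. Hence (1.3) holds, even with $s+\nu$ in place of $\nu$. Condition (1.4) holds with $q=2s$ once $N=n$ is large. So [12, Theorem 2.8] is false as printed, for every $p$ and $s$.

**Remark 2.7** (Optimality). The bound in Proposition 2.5 is below $1/2$ exactly when $M<L/3$. Suppose that $L=s\kappa^{2p/(2-p)}$ is an integer. Then $\delta_k<1/2$ does not imply (1.2) for any integer
$$k<s\big(1+\tfrac13\kappa^{2p/(2-p)}\big).$$
The right-hand side equals $\nu_*$ if $p=1$ or $\kappa=1$, and it is always at least $\nu_*/3$. In this sense $\nu_*$ is optimal as a function of $s$ and $\kappa$ in those two cases, and optimal up to a factor of three in general.

**Remark 2.8** (Other readings of (1.3)). One may suspect that $p-2$ in (1.3) is a misprint for $2-p$. A normalization is then still needed, because rescaling $\Psi$ changes $c_2d_2/c_1$ but affects neither the solutions of (P) nor the RIP. Let us normalize $c_2=1$, so that $c_1\le1\le d_2$. Since $\nu_*\le2s\kappa^{2p/(2-p)}$, Theorem 2.3 covers both of the following readings.

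- The proof in [12] takes the identifiable dual to be the canonical one, see Lemma 3.4 there. Then $\kappa^2=c_2/c_1\le c_2d_2/c_1$, so (1.3) with $2-p$ in place of $p-2$ implies (2.4).
- The block length chosen at the end of that proof is the number $\nu$ with $d_2^2$ in place of $d_2$. For every identifiable dual we can take $\kappa^2=d_2^2\le c_2d_2^2/c_1$. So this variant of (1.3), again with $2-p$, implies (2.4) as well.

### 2.5 Stability for the dual analysis formulation

As in [11, 12], identifiability is unnecessary if one minimizes over dual coefficients.

**Theorem 2.9.** *Let $\widetilde\Psi$ be any dual of $\Psi$. Suppose that the $\Psi$-RIP constant satisfies $\delta_{s+M}\le\delta$ and that $\theta<1$. Replace $\Psi$ by $\widetilde\Psi$ in* (P) *and in* (1.2). *Then every solution satisfies* (1.2) *with*
$$C_1(p)=(1+\widetilde K)\beta^p,\qquad C_2(p)=2\widetilde K\,\widetilde c_2^{\,-p/2},\qquad\widetilde K=\frac{\theta^p}{1-\theta^p}.$$

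## 3 Proofs

### 3.1 Proof of Theorem 2.3

Replacing $(\Psi,\widetilde\Psi)$ by $(c_2^{-1/2}\Psi,\,c_2^{1/2}\widetilde\Psi)$, we may assume $c_2=1$ and $\widetilde c_2=\kappa^2$. Let $z=x-x^*$, which we may assume to be nonzero, and note that $\|Az\|_2\le2\varepsilon$. Let $S$ index the $s$ largest entries of $h=\Psi z$. Put $\sigma=\|\Psi x-(\Psi x)_s\|_p^p$ and define $\omega>0$ by
$$\omega^p=\|h_S\|_2^p+\frac{2\sigma}{s^{1-p/2}}.$$

**Step 1: A threshold.** Let $S_0$ index the $s$ largest entries of $\Psi x$. By the minimality of $x^*$ and the triangle inequality for $\|\cdot\|_p^p$,
$$\|\Psi x\|_p^p\ge\|\Psi x-h\|_p^p\ge\|\Psi x\|_p^p-2\sigma-\|h_{S_0}\|_p^p+\|h_{S_0^c}\|_p^p.$$
Replacing $S_0$ by $S$ can only decrease the right-hand side. With Hölder's inequality we get
$$\|h_{S^c}\|_p^p\le\|h_S\|_p^p+2\sigma\le s\,(\omega/\sqrt s)^p.$$
The entries of $h_{S^c}$ have modulus at most $\|h_S\|_2/\sqrt s\le\omega/\sqrt s$. Therefore $\|h_{S^c}\|_r^r\le s(\omega/\sqrt s)^r$ holds for $r=1$ as well as for $r=p$.

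Let $r$ attain the minimum in (2.3), and set
$$\alpha=\Big(\frac sM\Big)^{1/r}\frac{\omega}{\sqrt s},\qquad T=S\cup\{\lambda:|h_\lambda|>\alpha\},\qquad\ell=s+M-|T|.$$
Then
$$|T|-s+\frac{\|h_{T^c}\|_1}{\alpha}=\sum_{\lambda\notin S}\min\Big\{1,\frac{|h_\lambda|}\alpha\Big\}\le\sum_{\lambda\notin S}\Big(\frac{|h_\lambda|}\alpha\Big)^r\le M,$$
and so
$$0\le\ell\le M,\qquad\|h_{T^c}\|_\infty\le\alpha,\qquad\|h_{T^c}\|_1\le\ell\alpha. \tag{3.1}$$

**Step 2: A projection and a test vector.** Let $P$ be the orthogonal projection onto $V_T$. Put $u=Pz$ and $\varphi_\lambda=(I-P)\widetilde\psi_\lambda$. By (2.1), $\varphi_\lambda=0$ for $\lambda\in T$. Applying $I-P$ to $z=\sum_\lambda h_\lambda\widetilde\psi_\lambda$ thus gives
$$z-u=\sum_{\lambda\notin T}h_\lambda\varphi_\lambda. \tag{3.2}$$

Let $g_\lambda=\langle A\varphi_\lambda,Au\rangle$ for $\lambda\notin T$. Let $J$ index the $\ell$ largest of these numbers, or all of them if there are fewer than $\ell$. Let $\gamma$ be the largest remaining modulus, with $\gamma=0$ if none remains. By (3.1),
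$$\sum_{\lambda\notin T}|h_\lambda||g_\lambda|\le\gamma\|h_{T^c}\|_1+\alpha\sum_{\lambda\in J}(|g_\lambda|-\gamma)\le\alpha\sum_{\lambda\in J}|g_\lambda|. \tag{3.3}$$
Choose unimodular $\zeta_\lambda$ with $\zeta_\lambda g_\lambda=-|g_\lambda|$, and define
$$v=\alpha\sum_{\lambda\in J}\zeta_\lambda\varphi_\lambda.$$
Then (3.2) and (3.3) give
$$\operatorname{Re}\langle Av,Au\rangle\le\operatorname{Re}\langle A(z-u),Au\rangle. \tag{3.4}$$

Both $v$ and $z-u$ are orthogonal to $u$. By (3.1), both are combinations of the $\varphi_\lambda$ with coefficient vectors of Euclidean norm at most $\alpha\sqrt M$. Hence both have norm at most $b:=\kappa\alpha\sqrt M=\sqrt{1-\delta^2}\,\theta\omega$, and
$$\|z\|_2\le R,\qquad\|u+v\|_2\le R,\qquad\text{where }R=\sqrt{\|u\|_2^2+b^2}.$$
By (2.1), $u$ and $v$ lie in $V_{T\cup J}$, and $|T\cup J|\le s+M$. So (2.2) and (3.4) yield
$$\|u\|_2^2-\delta R\|u\|_2\le\operatorname{Re}\langle A(u+v),Au\rangle\le\operatorname{Re}\langle Az,Au\rangle\le2\varepsilon\sqrt{1+\delta}\,\|u\|_2.$$
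Consequently, and trivially if $u=0$,
$$\|u\|_2\le\delta R+(1-\delta)\beta\varepsilon. \tag{3.5}$$

**Step 3: The error bound.** Let $t=\max\{0,\|u\|_2-\delta\theta\omega\}$. The vector $(\delta\theta\omega,b)\in\mathbb R^2$ has length $\theta\omega$, so $R\le\theta\omega+t$ by the triangle inequality. Now (3.5) gives $t\le\delta t+(1-\delta)\beta\varepsilon$, that is, $t\le\beta\varepsilon$. Therefore
$$\|u\|_2\le\delta\theta\omega+\beta\varepsilon,\qquad\|z\|_2\le\theta\omega+\beta\varepsilon. \tag{3.6}$$
Since $z-u\perp V_T$, we have $h_S=(\Psi u)_S$, and hence $\|h_S\|_2\le\|u\|_2$. Inserting the first bound of (3.6) into the definition of $\omega$ gives
$$\big(1-(\delta\theta)^p\big)\,\omega^p\le(\beta\varepsilon)^p+\frac{2\sigma}{s^{1-p/2}}.$$
The second bound then gives
$$\|z\|_2^p\le\theta^p\omega^p+(\beta\varepsilon)^p\le(1+K)\beta^p\varepsilon^p+2K\frac{\sigma}{s^{1-p/2}},$$
which is (1.2).

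Finally, assume (2.4), and take $\delta=\delta_{\nu_*}$ and $M=\lceil\nu_*\rceil-s$. Then $M/s\ge(\kappa^2/3)^{r/(2-r)}$ for some $r\in\{p,1\}$. Hence $\theta\le\sqrt{3/(1-\delta^2)}<2$, and $\delta\theta<1$. ∎

**Remark 3.1.** As in [12, Remark 2.9], identifiability is needed only at the vector $z$. If $\langle z,\widetilde\psi_\lambda\rangle=w_\lambda h_\lambda$ with $|w_\lambda|\le d_2$, then $z=\sum_\lambda h_\lambda w_\lambda\psi_\lambda$. The proof then applies with $w_\lambda\psi_\lambda$ in place of $\widetilde\psi_\lambda$ and with $\kappa=c_2d_2$.

### 3.2 Proof of Corollary 2.4

For $\kappa=1$ we have $\nu_*=4s/3$. The inequality $\nu\ge4s/3$ is equivalent to
$$(3/2)^p+(3/4)^p\le9/4.$$
This holds at $p=0$ and $p=1$, and hence on $[0,1]$ by convexity. So (1.3) implies (2.4), which proves the first claim.

For the second claim take $M=6s$ and $\delta=0.6$. Then
$$\theta^p=\frac16\Big(\frac{5\sqrt6}4\Big)^p,\qquad(\delta\theta)^p=\frac16\Big(\frac{3\sqrt6}4\Big)^p<1,\qquad\beta^p=40^{p/2}.$$
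All three quantities increase with $p$, and so do $K$, $C_1(p)$ and $C_2(p)$. At $p=1$ we have $K<0.736$, which gives the stated bounds. ∎

### 3.3 Proof of Proposition 2.5

The dual basis is the standard basis with its first $s$ vectors divided by $\kappa\ge1$. This gives the stated constants, and $d_1=\kappa^{-2}$.

Following [2, 7], we use a matrix with a one-dimensional kernel. Let $x$ equal $s^{-1/2}$ on the first $s$ coordinates, let $x'$ equal $L^{-1/2}$ on the next $L$ coordinates, and let both vanish elsewhere. Put
$$w=\frac{x-x'}{\sqrt2},\qquad\delta=\frac{L+M}{3L-M},\qquad A=\sqrt{1+\delta}\,(I-ww^*).$$
Let $f$ be a unit vector with at most $s+M$ nonzero entries. Then $|\langle f,w\rangle|^2$ is at most the sum of the $s+M$ largest numbers $|w_i|^2$. Since $L\ge s$, this sum is $(L+M)/(2L)$. Therefore
$$1+\delta\ge\|Af\|_2^2=(1+\delta)\big(1-|\langle f,w\rangle|^2\big)\ge(1+\delta)\frac{L-M}{2L}=1-\delta,$$
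and so $\delta_{s+M}\le\delta$.

Moreover, $Ax'=Ax$ and
$$\|\Psi x'\|_p=L^{1/p-1/2}\le\kappa s^{1/p-1/2}=\|\Psi x\|_p.$$
Problem (P) has a solution because its objective is continuous and coercive. If $x$ is a solution, then so is $x'$. If the inequality for $\kappa$ is strict, then $x$ is not a solution. ∎

### 3.4 Proof of Theorem 2.9

Normalize $\widetilde c_2=1$, so that $c_2=\kappa^2$. In Section 3.1, define $h$, $\sigma$ and $S_0$ using $\widetilde\Psi$, keep $V_T$ and $P$ as they are, and put $\varphi_\lambda=(I-P)\psi_\lambda$. Since $z=\sum_\lambda h_\lambda\psi_\lambda$, the argument up to (3.6) applies without (2.1).

Now use $\|h_S\|_2\le\|z\|_2\le\theta\omega+\beta\varepsilon$ in the definition of $\omega$. This gives
$$(1-\theta^p)\,\omega^p\le(\beta\varepsilon)^p+\frac{2\sigma}{s^{1-p/2}},$$
and the claim follows from the second bound in (3.6). ∎

## 4 Discussion and future work

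The only structural consequence of identifiability used in the proof is (2.1). The frame then enters the recovery condition through the single scale-invariant number $\kappa$. For $p=1$ and an integer order $ts>s$, the condition of Theorem 2.3 is
$$\delta_{ts}<\sqrt{\frac{t-1}{t-1+\kappa^2}}.$$
With $\kappa=1$, Section 3.1 is therefore also a short proof of the sufficient condition of Cai and Zhang [2] and of its analogue for tight frames.

For $p<1$ and $\kappa>1$, a factor of at most three remains between $\nu_*$ and the lower bound in Remark 2.7. We have not determined the exact order in that range. One could try to narrow the gap by keeping $\ell$ instead of $M$ in the definition of $b$, and by using $\|h_T\|_2\le\|u\|_2$ instead of $\|h_S\|_2\le\|u\|_2$.
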